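# A short proof of the adjacency criteria for unit flow polytopes of acyclic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiorini (2004) identifies the Multiple Choice Polytope with the polytope of unit flows in an acyclic network. For all such flow polytopes, Doignon and Saito (2022) state criteria for the adjacency of two vertices and of two facets. Their argument for facets splices paths through several cases. We replace it with two applications of one elementary test for facets, first to the network and then to the network deprived of a corridor. Both directions of the criterion follow at once. The proof also shows that one clause of the 2022 statement, and its mirror image, need an additional degree condition, without which a triangular prism is a counterexample. We prove the amended criterion for every acyclic network having a source-to-sink path. Short proofs of the vertex criterion, the dimension formula and the consequences for the Multiple Choice Polytope are included.

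## 1 Introduction

In the random ordering model of Block and Marschak (1960), a subject draws a ranking of the alternatives and then picks the best one on offer. The choice probabilities that can arise form the Multiple Choice Polytope (MCP). Falmagne (1978) describes the MCP by affine inequalities, and Suck (2002) determines its facets. Fiorini (2004) recovers both results by mapping the MCP linearly onto the flow polytope of an acyclic network.

Doignon and Saito (2022) take up the adjacencies on the flow polytope of an arbitrary acyclic network. Their Proposition 4.2 deals with vertices. Their Proposition 7.1, by far the harder result and our main subject, deals with facets. To reach it they first recognize the facets, by means of two lemmas and of a point violating a single inequality. They then consider a third facet including the intersection of two given ones, and splice paths according to the relative positions of three corridors. We know of no other proof.

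Our proof rests on the fact that two facets are adjacent exactly when their intersection is a facet of the first one. That first facet is itself the flow polytope of a smaller network, in which only two degrees have changed. A local test for facets (Proposition 4.3) therefore decides adjacency as well (Proposition 5.1). We need no third facet, no splicing of paths and no computation of dimension. The only results taken for granted are textbook facts on faces and the Flow Decomposition Theorem.

Our Proposition 5.1 differs in one point from Proposition 7.1 of Doignon and Saito.[^1] The "only if" part of their statement follows from ours. Its "if" part is false as printed (Example 5.3), and we add the missing degree condition. The outcome is a complete characterization, for the same networks and for all pairs of distinct facets.

Several ingredients are known. Corridors and good arcs are due to Doignon and Saito, as are the statements of Proposition 3.1, of the equivalence of (A) and (C) and the last assertion in Proposition 4.3, and of the adjacencies in Section 6. Hille (2003) describes the faces of flow polytopes by subgraphs. Recognizing a facet by deleting an arc underlies the notion of a tight quiver (see for instance Gallardo and McKenzie, 2018). Another description of the facets contracts the so-called idle edges (Danilov, Karzanov and Koshevoy, 2012; Higashitani and Ohsugi, 2026, Lemma 2.4). Braun and Cornejo (2024, Theorem 4.8) study certain intersections of facets when each inner node has equal in- and out-degrees. Gallo and Sodini (1979) describe the adjacency of extreme flows by cycles. What we add is a form of the facet test that has no exceptional case, its twofold use, and the resulting correction.

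[^1]: All numbers and comparisons refer to the arXiv version of July 2022. We have not seen the text of the journal version of 2023.

## 2 Basic Definitions and Results

### 2.1 Polytopes

We count the empty set as a face of dimension $-1$. A *facet* is a maximal proper face, or equivalently a face of codimension $1$. In particular, the empty set is the only facet of a point. Two distinct vertices are *adjacent* when they are the only vertices of some face. Two distinct facets are *adjacent* when their intersection has codimension $2$.

We use two standard facts (Schrijver, 2003; Ziegler, 1998).

- **(P1)** Let a polytope be the solution set of finitely many affine equations and inequalities. Its nonempty faces are the nonempty sets obtained by turning some of the inequalities into equations.
- **(P2)** The faces of a face $F$ are the faces of the polytope included in $F$. Hence two distinct facets $F$ and $G$ are adjacent if and only if $F\cap G$ is a facet of $F$.

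### 2.2 Directed graphs

Throughout, a *network* $D=(N,A,s,t)$ is a finite acyclic directed graph with node set $N$, arc set $A$ and two distinct nodes $s$ and $t$, joined by at least one $s$–$t$ path. Paths are directed, and we identify them with their sets of arcs. The sets of arcs entering and leaving a node $v$ are $\delta^-(v)$ and $\delta^+(v)$. Their sizes are the *in-degree* $d^-(v)$ and the *out-degree* $d^+(v)$.

The network is *reduced* when all its nodes and arcs lie on $s$–$t$ paths. By extending a node or an arc to a maximal path, we see that this amounts to the following condition:

$$s \text{ is the only node of in-degree } 0,\quad\text{and } t \text{ is the only node of out-degree } 0. \tag{1}$$

### 2.3 Network Flows

For $x\in\mathbb R^A$ and $B\subseteq A$, write $x(B)=\sum_{a\in B}x(a)$, and let $\chi^B$ be the characteristic vector of $B$. A *flow* is a nonnegative $x\in\mathbb R^A$ such that $x(\delta^+(v))-x(\delta^-(v))$ equals $1$ for $v=s$ and $0$ for $v\ne s,t$. The flows form the *flow polytope* $\mathcal F(D)$.

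**Theorem 2.1** (Flow Decomposition; Gallai, 1958; Ford and Fulkerson, 1962). *The set $\mathcal F(D)$ is a polytope whose vertices are the points $\chi^P$, for $P$ an $s$–$t$ path.*

Discarding the nodes and arcs that lie on no $s$–$t$ path thus only removes coordinates that vanish on $\mathcal F(D)$. So we lose nothing in assuming from now on that **$D$ is reduced**. For any other network, degrees and corridors are to be taken in its reduction.

For an arc $a$, consider the face
$$F_a=\{x\in\mathcal F(D) : x(a)=0\}.$$
It is proper because $a$ lies on an $s$–$t$ path. By (P1), every proper face is included in some $F_a$. Consequently,

$$\text{the facets of } \mathcal F(D) \text{ are the inclusion-maximal sets among the } F_a,\ a\in A. \tag{2}$$

Reversing all arcs and exchanging $s$ with $t$ leaves the polytope unchanged. The words "by symmetry" refer to this operation.

## 3 Adjacency of Vertices on a Flow Polytope

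The criterion for vertices follows from a count. It is not used in Sections 4 and 5.

**Proposition 3.1.** *For distinct $s$–$t$ paths $P$ and $Q$, the vertices $\chi^P$ and $\chi^Q$ are adjacent if and only if there is no common internal node $v$ such that $P$ and $Q$ differ both before $v$ and after $v$.*

*Proof.* By (P1), the smallest face containing both vertices is obtained by setting $x(a)=0$ for all $a\notin P\cup Q$. Its vertices correspond to the $s$–$t$ paths included in $P\cup Q$.

By acyclicity, the common nodes of $P$ and $Q$ occur in the same order on both paths. Between two consecutive common nodes, an $s$–$t$ path in $P\cup Q$ follows either $P$ or $Q$, and these choices are independent. The face therefore has $2^k$ vertices, where $k\ge1$ is the number of stretches on which $P$ and $Q$ differ. Both adjacency and the stated condition mean $k=1$. ∎

## 4 The Facets of a Flow Polytope

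**Definition 4.1.** A node $v$ is

- *plain* if $d^-(v)=1$ and $d^+(v)=1$;
- a *merge* if $d^-(v)\ge2$ and $d^+(v)=1$;
- a *fork* if $d^-(v)=1$ and $d^+(v)\ge2$.

A *corridor* is a path whose internal nodes are plain and whose two end nodes are not. A corridor from $v$ to $u$ is *good* if $d^+(v)\ge2$ and $d^-(u)\ge2$. Its arcs are then also called *good*.

Prolonging an arc $a$ through plain nodes in both directions gives the unique corridor containing it, denoted $\operatorname{cor}(a)$. Every flow is constant along a corridor, so $F_a$ depends only on $\operatorname{cor}(a)$.

For a good arc $a$, let $D_a$ result from $D$ by deleting the arcs and the internal nodes of $\operatorname{cor}(a)$. We view its flows as points of $\mathbb R^A$, with value $0$ on the deleted arcs.

**Lemma 4.2.** *If $a$ is good, then $D_a$ is a reduced network and $\mathcal F(D_a)=F_a$.*

*Proof.* At the remaining nodes only two degrees change: the out-degree of the initial node of $\operatorname{cor}(a)$ and the in-degree of its terminal node. Each drops by one and stays positive, so (1) still holds. The flows of $D_a$ are the flows of $D$ vanishing on $\operatorname{cor}(a)$, that is, the points of $F_a$. ∎

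Here is the test for facets. Condition (B) is the form that we will apply to $D_a$.

**Proposition 4.3.** *For an arc $a$ of a reduced network $D$, the following conditions are equivalent:*

- *(A) $F_a$ is a facet of $\mathcal F(D)$;*
- *(B) $\operatorname{cor}(a)$ neither starts at a merge nor ends at a fork;*
- *(C) $a$ is good, or $D$ consists of a single path.*

*Moreover, distinct good corridors give distinct facets.*

*Proof.* Let $\operatorname{cor}(a)$ go from $v$ to $u$.

(A) ⇒ (B). Suppose that (B) fails. By symmetry, we may assume that $v$ is a merge. Take two arcs $c$ and $c'$ entering $v$. Every flow satisfies $x(a)\ge x(c)+x(c')$, so $F_a\subseteq F_c$. An $s$–$t$ path through $c'$ gives a point of $F_c\setminus F_a$. By (2), $F_a$ is not a facet.

(B) ⇒ (C). Suppose that $a$ is not good. By symmetry, we may assume $d^+(v)=1$. Being neither plain nor a merge, $v$ has in-degree $0$, so $v=s$. Then all $s$–$t$ paths begin with $\operatorname{cor}(a)$, which forces $d^-(u)=1$. Being neither plain nor a fork, $u$ has out-degree $0$, so $u=t$. Thus $D$ is the path $\operatorname{cor}(a)$.

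(C) ⇒ (A). If $D$ is a path, then $\mathcal F(D)$ is a point and $F_a=\varnothing$ is its facet. If $a$ is good, then by Lemma 4.2 each arc $c\notin\operatorname{cor}(a)$ lies on an $s$–$t$ path avoiding $a$. Hence $F_a\not\subseteq F_c$ for all such $c$. This shows by (2) that $F_a$ is a facet, and it also proves the last assertion. ∎

The well-known dimension formula is a by-product, although we will not need it.

**Corollary 4.4.** *For a reduced network $D$, we have $\dim\mathcal F(D)=|A|-|N|+1$.*

*Proof.* Both sides vanish for a single path. Otherwise, take any facet. It equals $\mathcal F(D_a)$ for some good arc $a$. Passing from $D$ to $D_a$ lowers both sides by one, and induction on $|A|$ applies. ∎

## 5 The Adjacency of Facets of a Flow Polytope

By (2) and Proposition 4.3, the next statement covers all pairs of distinct facets.

**Proposition 5.1.** *Let $a$ and $b$ be good arcs in distinct corridors of a reduced network $D$. The facets $F_a$ and $F_b$ fail to be adjacent exactly when (i) or (ii) holds.*

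- *(i) Both $\operatorname{cor}(a)$ and $\operatorname{cor}(b)$ start at one node $v$ with $d^+(v)=2$, and*
  1. *either $d^-(v)\ge2$,*
  2. *or $d^-(v)=1$ and the corridor ending at $v$ starts at a merge.*
- *(ii) Both $\operatorname{cor}(a)$ and $\operatorname{cor}(b)$ end at one node $u$ with $d^-(u)=2$, and*
  1. *either $d^+(u)\ge2$,*
  2. *or $d^+(u)=1$ and the corridor starting at $u$ ends at a fork.*

*Proof.* The symbols $d^\pm$ and $\operatorname{cor}$ always refer to $D$. Let $K$ be the corridor of $b$ in $D_a$. It includes $\operatorname{cor}(b)$, whose internal nodes remain plain.

By Lemma 4.2, $F_a\cap F_b$ is the face $x(b)=0$ of $\mathcal F(D_a)=F_a$. By (P2) and Proposition 4.3 applied to $D_a$, the two facets are nonadjacent if and only if $K$ starts at a merge of $D_a$ or ends at a fork of $D_a$. By symmetry, it suffices to show that

$$K \text{ starts at a merge of } D_a \iff \text{(i) holds}.$$

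Let $v$ be the initial node of $\operatorname{cor}(b)$, so that $d^+(v)\ge2$. If $v$ still has out-degree at least $2$ in $D_a$, then $K$ starts at $v$ and both sides are false.

Otherwise, $\operatorname{cor}(a)$ also starts at $v$, we have $d^+(v)=2$, and $v$ has out-degree $1$ in $D_a$. By acyclicity, the deletion changes neither the in-degree of $v$ nor the degrees of any other node from which $v$ can be reached.

- If $d^-(v)\ne1$, then $K$ starts at $v$. This node is a merge of $D_a$ exactly when $d^-(v)\ge2$, which is (i)(1).
- If $d^-(v)=1$, then $v$ is plain in $D_a$. So $K$ has the same initial node as the corridor of $D$ ending at $v$. That node is a merge of $D_a$ exactly when it is a merge of $D$, which is (i)(2). ∎

**Remark 5.2.** In (i)(2), Doignon and Saito (2022) ask only that the initial node of the corridor ending at $v$ have in-degree at least $2$. We also ask that it have out-degree $1$. The same difference occurs symmetrically in (ii)(2). Our conditions imply theirs, so theirs are necessary for the nonadjacency of distinct facets. The next example shows that they are not sufficient.

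**Example 5.3.** Let $D$ be the union of the two paths
$$s\to w,\qquad s\to p\to w$$
and the three paths
$$w\to t,\qquad w\to v\to t,\qquad w\to v\to q\to t.$$
The polytope $\mathcal F(D)$ is the product of a segment and a triangle, that is, a three-dimensional prism.

The arcs $a=(v,t)$ and $b=(v,q)$ are good, and their corridors start at $v$, where $d^+(v)=2$. The only corridor ending at $v$ is the arc $(w,v)$, and $d^-(w)=2$. The 2022 statement thus declares $F_a$ and $F_b$ nonadjacent. However, exactly two $s$–$t$ paths avoid both $a$ and $b$, namely those ending with $(w,t)$. So $F_a\cap F_b$ is an edge of the prism, and the two facets are adjacent. This agrees with Proposition 5.1, because $w$ is not a merge.

If we delete $(w,t)$, then $w$ becomes a merge. The polytope becomes a square having $F_a$ and $F_b$ as opposite sides, and only clause (i)(2) accounts for their nonadjacency.

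## 6 Consequences for the Multiple Choice Polytope

Let $\mathcal C$ be a set of $n\ge2$ alternatives. For a linear ordering $L$ of $\mathcal C$ and $i\in S\subseteq\mathcal C$, set $p^L(i,S)=1$ if $i$ is the best element of $S$ for $L$, and $p^L(i,S)=0$ otherwise. The MCP is the convex hull of the points $p^L$.

We recall the construction of Fiorini (2004). Take the subsets of $\mathcal C$ as nodes and the pairs $(T\setminus\{i\},T)$, for $i\in T$, as arcs. With $s=\varnothing$ and $t=\mathcal C$, this is a reduced network. Its $s$–$t$ paths correspond to the linear orderings: the path $P_L$ adds the alternatives from worst to best. The linear map $x\mapsto p$ given by
$$p(i,S)=\sum_{T\supseteq S}x(T\setminus\{i\},T)$$
sends $\chi^{P_L}$ to $p^L$, because the arc of $P_L$ that adds $i$ has head $\{j: i\ge_L j\}$. By Möbius inversion the map is bijective, with $x(T\setminus\{i\},T)$ equal to
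$$q(i,T):=\sum_{S\supseteq T}(-1)^{|S\setminus T|}\,p(i,S).$$
It therefore carries the flow polytope isomorphically onto the MCP.

**Proposition 6.1.** *For distinct linear orderings $L$ and $M$, the vertices $p^L$ and $p^M$ are adjacent if and only if the following holds. Whenever both orderings rank a nonempty proper subset $S$ above its complement, they agree on $S$ or on $\mathcal C\setminus S$.*

*Proof.* The complements of such sets $S$ are the common internal nodes of $P_L$ and $P_M$. Apply Proposition 3.1. ∎

**Proposition 6.2.** *Let $n\ge4$. The facets of the MCP correspond one-to-one to the inequalities $q(i,T)\ge0$ with $i\in T$ and $2\le|T|\le n-1$. Two distinct facets are nonadjacent exactly when, for some $i\ne j$, they are indexed by*

- *$(i,\mathcal C\setminus\{j\})$ and $(j,\mathcal C\setminus\{i\})$, or by*
- *$(i,\{i,j\})$ and $(j,\{i,j\})$.*

*Proof.* The node $T$ has in-degree $|T|$ and out-degree $n-|T|$. No node is plain, so each arc is a corridor, and $(T\setminus\{i\},T)$ is good exactly when $2\le|T|\le n-1$. Proposition 4.3 gives the facets.

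A node of out-degree $2$ has in-degree $n-2\ge2$, and symmetrically. By Proposition 5.1, the nonadjacent pairs thus come from the two arcs leaving a node $\mathcal C\setminus\{i,j\}$ and from the two arcs entering a node $\{i,j\}$. ∎

These are the adjacencies that Doignon and Saito state for the MCP. The amendment in Remark 5.2 leaves them unchanged.
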